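# A Short Analysis of Geometry-Aware Universal Mirror-Prox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror-prox (MP) is a standard method for monotone variational inequalities. Babanezhad and Lacoste-Julien set its step-size from the Bregman divergences between iterates, and showed that the regret stays bounded when the operator is Lipschitz smooth or Bregman smooth. We give a short, self-contained proof of this theorem. The error of each iteration is bounded by an increment of the step-size and an increment of its reciprocal, and both telescope. The proof needs no threshold time, no imported summation lemmas and no bound on the operator. The same tools give the rates for bounded, Bregman bounded and stochastic operators.

## 1 Introduction

Convex minimization, convex-concave saddle point problems and monotone games are all instances of the variational inequality (VI) problem. Given a convex set $\mathcal X$ and a monotone operator $F$, it asks for $x^*\in\mathcal X$ with

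$$\langle F(x^*),x-x^*\rangle\ge 0\qquad\text{for all }x\in\mathcal X. \tag{1.1}$$

The MP algorithm (Nemirovski, 2004; Juditsky et al., 2011) solves this problem at rate $O(1/T)$ for smooth operators and $O(1/\sqrt T)$ for bounded ones, provided its step-size is tuned to $F$. Bach and Levy (2019) removed the tuning by computing the step-size from the norms of past moves. Babanezhad and Lacoste-Julien (2020), cited below as BLJ, replaced these norms by Bregman divergences. Their main theorem is that the regret for a smooth operator is bounded independently of $T$.

The proof in BLJ follows Bach and Levy. It first controls the moves using an assumed bound on the operator. It then splits the run at the last time the step-size is at least $1/(\sqrt2L)$. Finally, it estimates the pieces with two imported lemmas, a two-sided square-root bound and a logarithmic bound. We show that all three steps can be avoided.

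This paper makes the following contributions.

- We prove the main theorem, in its Lipschitz and Bregman forms together, for the original algorithm and step-size. The proof evaluates one inequality at two points and telescopes (Theorem 4.1).
- The same proof shows that the assumed bound on the operator values is unnecessary.
- We derive the bounded and stochastic rates of BLJ from the same tools. Their long estimate of the moves of a Bregman bounded operator becomes a three-line argument (Theorems 5.1, 6.1 and 6.2).

**Related Work.** BLJ and Bach and Levy (2019) are the closest works, and we know of no other proof for the BLJ step-sizes. Ene et al. (2020) write a coordinate-wise, norm-based step-size as a multiplicative recursion, and we adopt that viewpoint. Antonakopoulos and Mertikopoulos (2021) use Bregman residuals to tune mirror descent.

Other analyses change the algorithm. Ene and Nguyen (2020) and Antonakopoulos et al. (2021) drive the step-size by differences of operator values. Chakraborty et al. (2026) define Euclidean step-sizes by balance equations and analyze them with an auxiliary truncation level. Some of these methods have better constants or avoid logarithmic factors, but their theorems do not cover the step-sizes studied here.

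Our telescoping is a form of the classical Abel–Dini fact that $\sum_t v_t/(v_0+\dots+v_t)^{3/2}$ converges for positive $v_t$. This fact is familiar in the analysis of AdaGrad (see Wang et al., 2023, Lemma 10). What we add is the observation that the entire positive error of geometry-aware MP is such a series, and that comparison with a solution controls the one-step delay in its denominator.

## 2 Background

This section fixes the notation, the algorithm and the measures of accuracy.

### 2.1 Preliminaries

Let $\mathcal X$ be a convex subset of a normed space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$.

**Bregman Divergence.** A differentiable convex function $R$ on $\mathcal X$ generates the divergence

$$B(y,x)=R(y)-R(x)-\langle\nabla R(x),y-x\rangle .$$

We take $R$ to be 1-strongly convex:

$$B(y,x)\ge\tfrac12\|y-x\|^2. \tag{2.1}$$

Assumption (B1) in Section 4 replaces this by a local version.

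### 2.2 VI Framework

The operator $F$ is monotone, meaning that $\langle F(x)-F(y),x-y\rangle\ge0$ on $\mathcal X$. Throughout, $x^*$ is a solution of (1.1). Hence

$$\langle F(x),x-x^*\rangle\ge0\qquad\text{for all }x\in\mathcal X. \tag{2.2}$$

### 2.3 MP and Gap Function

Starting from $y_0=\arg\min_{\mathcal X}R$, MP computes, for $t=1,\dots,T$,

$$
\begin{aligned}
m_t&=F(y_{t-1}),& x_t&=\arg\min_{x\in\mathcal X}\{\eta_t\langle m_t,x\rangle+B(x,y_{t-1})\},\\
g_t&=F(x_t),& y_t&=\arg\min_{x\in\mathcal X}\{\eta_t\langle g_t,x\rangle+B(x,y_{t-1})\}.
\end{aligned}
$$

It returns $\bar x_T=\frac1T\sum_t x_t$. As usual, proximal minimizers are assumed to exist. We name the three divergences of an iteration

$$a_t=B(x_t,y_{t-1}),\qquad b_t=B(y_t,x_t),\qquad e_t=B(y_t,y_{t-1}).$$

**Gap Function.** We bound the linearized regret

$$\mathrm{Reg}_T(z)=\sum_{t=1}^T\langle g_t,x_t-z\rangle .$$

When $F$ is a subgradient of a convex function $f$, the regret $\sum_t(f(x_t)-f(x^*))$ used by BLJ is at most $\mathrm{Reg}_T(x^*)$.

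More generally, let $\Delta(x,z)$ be convex in $x$ with $\Delta(x,z)\le\langle F(x),x-z\rangle$, and put $\mathrm{Gap}(x)=\sup_{z\in\mathcal X}\Delta(x,z)$. Jensen's inequality gives

$$T\,\Delta(\bar x_T,z)\le\sum_{t=1}^T\langle F(x_t),x_t-z\rangle. \tag{2.3}$$

## 3 Geometry-Aware Step-Sizes

For $D>0$ and an arbitrary $G_0>0$, the step-size of BLJ is

$$\eta_t=\frac{D}{\sqrt{G_0^2+\sum_{i<t}Z_i^2}} .$$

**Smooth Setting.** For deterministic smooth operators they take

$$Z_t^2=\frac{a_t}{2\eta_t^2}. \tag{3.1}$$

**Bounded and Stochastic Settings.** In the other cases they take, with $c=1$ or $c=5$,

$$Z_t^2=\frac{a_t+b_t}{c^2\eta_t^2}. \tag{3.2}$$

We keep the assumptions and labels of their main text.

- **(A1)** $B(x^*,x)\le D^2$ for every $x\in\mathcal X$.
- **(A2)** $\|F(x)-F(y)\|_*\le L\|x-y\|$ on $\mathcal X$.
- **(A3)** $\|m_t\|_*,\|g_t\|_*\le G'$ at every iteration.
- **(A4)** $\|F(x)\|_*\le G'$ on $\mathcal X$.

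To allow comparators other than $x^*$, write

$$\mathcal X_\Omega=\{z\in\mathcal X:\ B(z,x)\le\Omega^2\text{ for all }x\in\mathcal X\}.$$

Thus (A1) says that $x^*\in\mathcal X_D$.

## 4 Bregman Smoothness

Antonakopoulos et al. (2019) extend Lipschitz smoothness by attaching to each point $x$ a norm $\|\cdot\|_x$, with dual $\|\cdot\|_{x,*}$.

- **(B1)** For all $x,y\in\mathcal X$, we have $B(y,x)\ge\frac12\|y-x\|_x^2$ and $\|F(x)-F(y)\|_{x,*}\le L\sqrt{2B(x,y)}$.

Assumptions (A2) and (2.1) imply (B1), with the same norm at every point. The following result therefore contains both Theorem 3.1 and Theorem 4.2 of BLJ.

**Theorem 4.1 (Main theorem).** *Assume (A1) and either (A2) or (B1). Run MP with the rule (3.1), and let $\kappa=LD/G_0$ and $U=1+2\kappa^2$. Then, for every $T$ and every $z\in\mathcal X_D$, in particular for $z=x^*$,*

$$\mathrm{Reg}_T(z)\le DG_0\bigl(1+4(1+U)\kappa^2\bigr).$$

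*If (A3) and (2.1) hold, the bound is also valid with $U=G'^2/G_0^2$.*

The proof is in Appendix B. The first bound does not involve $G'$, and equals $17LD^2$ when $G_0=LD$. The second has the quadratic dependence on $L$ of the constant computed by BLJ, without its logarithm.

## 5 Bregman Boundedness

For nonsmooth operators, BLJ adapt the relative continuity of Lu (2019).

- **(C1)** $\|F(x)\|_*\,\|y-x\|\le M\sqrt{B(y,x)}$ for all $x,y\in\mathcal X$.

By (2.1), assumption (A4) implies (C1) with $M=\sqrt2G'$. So the next result contains Theorems 3.2 and 5.2 of BLJ.

**Theorem 5.1.** *Assume (C1). Run MP with the rule (3.2) and $c=1$, and let $U=12M^2/G_0^2$. Then every $z\in\mathcal X_\Omega$ satisfies*

$$\mathrm{Reg}_T(z)\le\frac{\Omega^2G_0}{D}\sqrt{1+UT}+MD\sqrt{(1+U)\,T\log(1+UT)} .$$

*In particular, (A1) gives $\mathrm{Reg}_T(x^*)=O(\sqrt{T\log T})$.*

The proof is in Appendix C.

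## 6 Stochastic Monotone Operator

Now $m_t$ and $g_t$ are the answers of a random oracle $\tilde F$ at $y_{t-1}$ and $x_t$. As in BLJ, we assume (2.1) and the following two conditions, each conditional on the history before the query.

- **(D1)** $\mathbb E\,\tilde F(x)=F(x)$.
- **(D2)** $\mathbb E\|\tilde F(x)-F(x)\|_*^2\le\sigma^2$.

The stochastic proofs of BLJ apply (A1) to the maximizer of $\Delta(\bar x_T,\cdot)$, so they need that point to lie in $\mathcal X_D$. We make this requirement explicit by bounding

$$\mathrm{Gap}_\Omega(x)=\sup_{z\in\mathcal X_\Omega}\Delta(x,z)$$

for any fixed $\Omega\ge D$. Under their use of (A1), this equals the full gap at $\bar x_T$. It also equals the full gap whenever $\sup B\le\Omega^2$, and for convex minimization with $\Delta(x,z)=f(x)-f(z)$. Outside these cases we bound only the restricted gap.

### 6.1 Smooth Settings

**Theorem 6.1.** *Assume (A1), (D1) and (D2), and let (A3) hold either for the sampled values or for the exact values $F(y_{t-1}),F(x_t)$. With the rule (3.2) and $c=5$,*

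$$\mathbb E\,\mathrm{Gap}_\Omega(\bar x_T)=O\bigl(\sqrt{\log T/T}\bigr).$$

This gives Theorem 6.2 and Corollary 6.3 of BLJ. Their smoothness hypotheses are not needed for this rate. Remark D.2 shows what smoothness adds.

### 6.2 Bounded Settings

Here the oracle satisfies one of the following conditions almost surely.

- **(D3)** $\|\tilde F(x)\|_*\le G'$.
- **(D4)** $\|\tilde F(x)\|_*\,\|y-x\|\le M\sqrt{B(y,x)}$ for all $y\in\mathcal X$.

**Theorem 6.2.** *Assume (A1), (D1), (D2), and either (D3) or (D4). With the rule (3.2) and $c=1$,*

$$\mathbb E\,\mathrm{Gap}_\Omega(\bar x_T)=O\bigl(\sqrt{\log T/T}\bigr).$$

This gives Theorems 6.4 and 6.5 of BLJ. Both stochastic theorems are proved in Appendix D.

## 7 Conclusion

For a smooth operator, each iteration of geometry-aware MP pays for its error by decreasing the step-size, and the total decrease is at most $\eta_1$. This proves the constant regret bound without locating the time at which the step-size becomes small. The bounded and stochastic rates follow by telescoping $\log\eta_t$ instead of $\eta_t$. We leave open whether their logarithmic factor is necessary for these step-sizes.

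## Appendix A: Preliminaries

The three facts below hold for arbitrary vectors $m_t,g_t$ and for both step-size rules. The first two are standard (Chen and Teboulle, 1993; Nemirovski, 2004).

**Proximal step.** Let $x^+$ minimize $\langle v,\cdot\rangle+B(\cdot,x)$ over $\mathcal X$. Its optimality condition is $\langle v+\nabla R(x^+)-\nabla R(x),p-x^+\rangle\ge0$ for all $p\in\mathcal X$. By the definition of $B$, this reads

$$\langle v,x^+-p\rangle\le B(p,x)-B(p,x^+)-B(x^+,x). \tag{A.1}$$

**Regret.** Define the error of iteration $t$ as $\rho_t=\langle g_t,x_t-y_t\rangle-e_t/\eta_t$. Applying (A.1) to $y_t$ gives

$$\langle g_t,x_t-z\rangle\le\frac{B(z,y_{t-1})-B(z,y_t)}{\eta_t}+\rho_t. \tag{A.2}$$

Sum over $t$ and discard $-B(z,y_T)/\eta_T$. The remaining divergences have the nonnegative coefficients $1/\eta_1$ and $1/\eta_{t+1}-1/\eta_t$, whose total is $1/\eta_T\le1/\eta_{T+1}$. Hence

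$$\mathrm{Reg}_T(z)\le\frac{\Omega^2}{\eta_{T+1}}+\sum_{t=1}^T\rho_t\qquad\text{for }z\in\mathcal X_\Omega. \tag{A.3}$$

**Step-size.** Put $u_t=\eta_t^2Z_t^2/D^2$. Then $\eta_1=D/G_0$ and $\eta_{t+1}=\eta_t/\sqrt{1+u_t}$, so

$$\frac{u_t}{2(1+u_t)}\le1-\frac{\eta_{t+1}}{\eta_t}\le\log\frac{\eta_t}{\eta_{t+1}}\le\frac{\eta_t}{\eta_{t+1}}-1\le\frac{u_t}{2}. \tag{A.4}$$

With $q=\eta_{t+1}/\eta_t$, the first inequality is $1-q^2\le2(1-q)$. The middle two are instances of $\log s\le s-1$, and the last is $\sqrt{1+u_t}\le1+u_t/2$.

## Appendix B: Convergence for Smooth Operators

**Proof of Theorem 4.1.** Under (3.1) we have $a_t=2D^2u_t$, and $\eta_tL\le\eta_1L=\kappa$. For any $p\in\mathcal X$, assumption (B1) gives

$$\langle g_t-m_t,x_t-p\rangle\le\|g_t-m_t\|_{x_t,*}\|x_t-p\|_{x_t}\le2L\sqrt{a_tB(p,x_t)} .$$

Multiply by $\eta_t$ and add (A.1) for $x_t$:

$$\eta_t\langle g_t,x_t-p\rangle\le B(p,y_{t-1})-B(p,x_t)-a_t+2\eta_tL\sqrt{a_tB(p,x_t)}. \tag{B.1}$$

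*Take $p=x^*$.* The left side is nonnegative by (2.2), so (A1) gives

$$a_t\le D^2+2\kappa D\sqrt{a_t}\le D^2+2\kappa^2D^2+a_t/2 .$$

That is, $u_t\le U$.

*Take $p=y_t$.* Since $2\eta_tL\sqrt{a_tb_t}\le b_t+\eta_t^2L^2a_t$, we get

$$\rho_t\le\Bigl(L^2\eta_t-\frac1{\eta_t}\Bigr)a_t=2L^2D^2\,\eta_tu_t-2D^2\,\frac{u_t}{\eta_t}. \tag{B.2}$$

By $u_t\le U$ and the first and last inequalities of (A.4),

$$\rho_t\le4(1+U)L^2D^2(\eta_t-\eta_{t+1})-4D^2\Bigl(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Bigr). \tag{B.3}$$

Both terms telescope. From (A.3) with $\Omega=D$,

$$
\begin{aligned}
\mathrm{Reg}_T(z)&\le\frac{D^2}{\eta_{T+1}}+4(1+U)L^2D^2\eta_1-4D^2\Bigl(\frac1{\eta_{T+1}}-\frac1{\eta_1}\Bigr)\\
&\le\frac{D^2}{\eta_1}+4(1+U)L^2D^2\eta_1=DG_0\bigl(1+4(1+U)\kappa^2\bigr).
\end{aligned}
$$

For the last claim, (A.1) for $x_t$ at $p=y_{t-1}$ gives $a_t\le\eta_tG'\sqrt{2a_t}$ under (A3) and (2.1). Thus $u_t\le G'^2/G_0^2$, and this value can serve as $U$ in (B.3). ∎

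**Remark B.1.** The appendix of BLJ also lists $\max R-\min R\le D^2$ as an alternative form of (A1). Under (A3) and (2.1), the regret is bounded in that case too, with a larger constant.

Indeed, the choice of $y_0$ gives $B(x^*,y_0)\le D^2$, and (A.4) gives $\sum_t\eta_tu_t\le2(1+U)\eta_1$ with $U=G'^2/G_0^2$. Multiply (A.2) by $\eta_t$, insert (B.2), sum, and use (2.2):

$$\eta_T\mathrm{Reg}_T(x^*)+2D^2\sum_tu_t\le KD^2,\qquad K=1+4(1+U)\kappa^2 .$$

Both terms on the left are nonnegative. Hence $\log(\eta_1/\eta_T)\le K/4$ by (A.4), and $\mathrm{Reg}_T(x^*)\le DG_0Ke^{K/4}$. Antonakopoulos and Mertikopoulos (2021) use a similar weighting for mirror descent.

## Appendix C: Convergence for Bounded Operators

**Lemma C.1.** *Fix $t$ and suppose that, for all $p\in\mathcal X$,*

$$|\langle m_t,p-y_{t-1}\rangle|\le M\sqrt{B(p,y_{t-1})},\qquad|\langle g_t,p-x_t\rangle|\le M\sqrt{B(p,x_t)}. \tag{C.1}$$

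*Then $a_t+b_t\le12M^2\eta_t^2$.*

**Proof.** Let $h=\max(a_t,b_t,e_t)$ and $s=\eta_tM\sqrt h$. Apply (A.1) to $x_t$ at $p=y_{t-1}$, to $y_t$ at $p=x_t$, and to $x_t$ at $p=y_t$:

$$
\begin{aligned}
a_t&\le\eta_t\langle m_t,y_{t-1}-x_t\rangle\le s,\\
e_t-a_t&\le\eta_t\langle g_t,x_t-y_t\rangle\le s,\\
a_t+b_t-e_t&\le\eta_t\langle m_t,(y_t-y_{t-1})+(y_{t-1}-x_t)\rangle\le2s .
\end{aligned}
$$

Adding consecutive lines gives $e_t\le2s$ and $b_t\le3s$. So $h\le3s$, which means $s\le3M^2\eta_t^2$. Finally, $a_t+b_t\le4s$. ∎

**Proof of Theorem 5.1.** Assumption (C1) implies (C.1), so $Z_t^2\le12M^2$. Hence $u_t\le U$ and $\eta_1^2/\eta_{T+1}^2\le1+UT$. By (A.4),

$$\sum_{t=1}^Tu_t\le2(1+U)\log\frac{\eta_1}{\eta_{T+1}}\le(1+U)\log(1+UT).$$

Also $\rho_t\le M\sqrt{b_t}\le MD\sqrt{u_t}$. As in Bach and Levy (2019), Cauchy–Schwarz gives $\sum_t\rho_t\le MD\sqrt{T\sum_tu_t}$. Substituting in (A.3) proves the bound. ∎

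## Appendix D: Convergence for Stochastic Operators

Here $\mathrm{Reg}_T$ is formed from the sampled vectors $g_t$. We pass from regret to gap with the auxiliary sequence of Juditsky et al. (2011).

**Lemma D.1.** *Under (A1), (2.1), (D1) and (D2),*

$$T\,\mathbb E\,\mathrm{Gap}_\Omega(\bar x_T)\le\mathbb E\sup_{z\in\mathcal X_\Omega}\mathrm{Reg}_T(z)+\Omega\sigma\sqrt{2T}.$$

**Proof.** Let $\zeta_t=g_t-F(x_t)$ and fix $\gamma>0$. Set $w_0=y_0$, and let $w_t$ minimize $-\gamma\langle\zeta_t,\cdot\rangle+B(\cdot,w_{t-1})$ over $\mathcal X$. By (2.1),

$$\gamma\langle\zeta_t,w_t-w_{t-1}\rangle\le\tfrac12\gamma^2\|\zeta_t\|_*^2+B(w_t,w_{t-1}).$$

Add (A.1) for $w_t$ at $p=z\in\mathcal X_\Omega$, and sum over $t$:

$$\sum_t\langle\zeta_t,z-w_{t-1}\rangle\le\frac{\Omega^2}\gamma+\frac\gamma2\sum_t\|\zeta_t\|_*^2 .$$

In (2.3), write

$$\langle F(x_t),x_t-z\rangle=\langle g_t,x_t-z\rangle+\langle\zeta_t,z-w_{t-1}\rangle+\langle\zeta_t,w_{t-1}-x_t\rangle .$$

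The last term does not depend on $z$. It has mean zero, because $w_{t-1}-x_t$ is bounded by (A1) and is determined before $g_t$ is drawn. Take the supremum over $z$, then the expectation, and then the infimum over $\gamma$. ∎

### D.1 Smooth Settings

**Proof of Theorem 6.1.** Let $G=G'+\sigma$. Either reading of (A3) gives $\mathbb E\|m_t\|_*^2,\mathbb E\|g_t\|_*^2\le G^2$. By (2.1), Lemma C.1 applies at iteration $t$ with $M^2=2(\|m_t\|_*^2+\|g_t\|_*^2)$. Since $c=5$, it gives $\mathbb EZ_t^2\le2G^2$, and so

$$\mathbb E\,\frac{\eta_1^2}{\eta_{T+1}^2}\le V:=1+\frac{2G^2T}{G_0^2}.$$

Put $r_t=\|x_t-y_t\|$. Then $r_t^2\le2b_t\le50D^2u_t$. Also $r_t^2\le8D^2$, because every point of $\mathcal X$ lies within $\sqrt2D$ of $x^*$. Together these give $(1+u_t)r_t^2\le58D^2u_t$. By (A.4) and Jensen's inequality,

$$\mathbb E\sum_tr_t^2\le58D^2\log V. \tag{D.1}$$

Since $\rho_t\le\|g_t\|_*r_t$, inequality (A.3) and Cauchy–Schwarz yield

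$$\mathbb E\sup_{z\in\mathcal X_\Omega}\mathrm{Reg}_T(z)\le\frac{\Omega^2G_0}{D}\sqrt V+GD\sqrt{58\,T\log V}.$$

Lemma D.1 completes the proof. ∎

**Remark D.2.** Suppose also that (B1) holds, that (A3) holds for the samples, and that $\Omega=D$. Lemma C.1 with $M=\sqrt2G'$ gives $u_t\le U:=G'^2/G_0^2$. Let $\xi_t=(g_t-F(x_t))-(m_t-F(y_{t-1}))$, so that $\mathbb E\|\xi_t\|_*^2\le4\sigma^2$. The derivation of (B.1) at $p=y_t$ now gives

$$\rho_t\le\Bigl(L-\frac1{\eta_t}\Bigr)(a_t+b_t)+\|\xi_t\|_*r_t\le\frac{25D^2}2\Bigl(L^2\eta_t-\frac1{\eta_t}\Bigr)u_t+\|\xi_t\|_*r_t .$$

Telescoping as in (B.3) and using (D.1), we obtain

$$\mathbb E\sup_{z\in\mathcal X_D}\mathrm{Reg}_T(z)\le DG_0\bigl(1+25(1+U)\kappa^2\bigr)+2\sigma D\sqrt{58\,T\log V}.$$

By Lemma D.1, $\mathbb E\,\mathrm{Gap}_D(\bar x_T)=O\bigl(1/T+\sigma\sqrt{\log T/T}\bigr)$.

### D.2 Bounded Settings

**Proof of Theorem 6.2.** Under (D4), or under (D3) with $M=\sqrt2G'$, condition (C.1) holds almost surely at every iteration. The proof of Theorem 5.1 uses nothing else about $m_t$ and $g_t$. Its bound therefore holds almost surely, simultaneously for all $z\in\mathcal X_\Omega$. Lemma D.1 completes the proof. ∎
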